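# FIFO Stability Singles Out GMA among Sum-Optimal Myopic Algorithms on Balanced Host–Router Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconditional bandwidth allocation aims to guarantee delivery through nodes that keep no per-flow state. Avoiding over-allocation is not enough for this, because networks of first-in-first-out (FIFO) queues can be unstable below capacity. We study which myopic path-allocation algorithms keep FIFO queues bounded.

Our main result is a uniqueness theorem for the global myopic allocation (GMA) algorithm of Giuliari, Wyss, Legner, and Perrig. It concerns *host–router graphs*, in which only single-link nodes originate or absorb traffic. Such a graph is *balanced* if both ends of each link allocate it the same total. Suppose that a myopic algorithm maximizes the sum of allocations on balanced trees of this kind and differs from GMA on even one path of a balanced host–router graph. We construct a fluid FIFO network, loaded strictly below capacity, in which sources that obey this algorithm cause unbounded delays. With one monotonicity assumption, uniqueness extends to unbalanced host–router graphs. Conversely, we prove an explicit FIFO delay bound for GMA on every allocation graph, for packets as well as fluid, and even at full utilization.

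## 1 Introduction

A network of independent nodes can promise bandwidth to every path in advance. Giuliari, Wyss, Legner, and Perrig [11] showed how: each node publishes a matrix of local limits, and their GMA algorithm computes a rate for a path from the matrices along it. The rates of all paths fit into the network simultaneously. The purpose is to obtain delivery guarantees from nodes that do not track individual allocations.

The natural scheduler for such a node is one FIFO queue per link. However, FIFO queues can amplify bursts. The general delay bound of Charny and Le Boudec [8] requires utilization below $1/(H-1)$ on paths of $H$ links. Andrews [2] showed that rate-limited flows on fixed paths can cause unbounded queues at arbitrarily small utilization. This raises two questions. (i) Do the rates of GMA guarantee delivery through FIFO nodes? (ii) Which other myopic algorithms do? The second question bears on the two theoretical problems left open in [11], which ask what fairness notion underlies GMA and whether some myopic algorithm maximizes a global objective such as the sum of allocations.

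We answer the first question positively on all allocation graphs (Theorem 1). Our main contribution concerns the second. On balanced host–router trees, many myopic algorithms maximize the sum of allocations. We prove that each of them either agrees with GMA on all balanced host–router graphs or makes some FIFO network unstable (Theorem 2). No continuity, symmetry, or fairness is assumed. If, in addition, upgrading a node never harms a path, the full GMA formula follows on all host–router graphs (Theorem 3).

**Practical relevance of uniqueness.** GMA shares each link proportionally, which may look like a matter of taste. Suppose links of sizes $1$ and $3$ merge and then split again into links of sizes $1$ and $3$. GMA gives the four paths $\frac14,\frac34,\frac34,\frac94$, while max-min fairness gives $\frac12,\frac12,\frac12,\frac52$. By Theorem 2, a sum-optimal myopic algorithm that is max-min fair on this single tree is unstable on some other graph. The instability that we construct occurs at high utilization, and we do not claim that it survives generous over-provisioning.

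## 2 Preliminaries: formalizing stateless guarantees

**Allocation graphs.** We use the model of [11], treating each direction of an edge as a separate *link* with its own interfaces. Graphs are finite and may have parallel links. Each node has a non-negative matrix with an entry $M(f,e)$ for every incoming link $f$ and outgoing link $e$. The entries $M(\bot,e)$ and $M(f,\bot)$ describe local traffic. Interfaces with a zero row or column may be left unconnected. The *convergent* and *divergent* of a link,

$$\mathit{CON}_e=M(\bot,e)+\sum_f M(f,e),\qquad \mathit{DIV}_e=M(e,\bot)+\sum_g M(e,g),$$

are at most its capacity $C_e$.

A *route* is a sequence $(e_1,\dots,e_\ell)$ of consecutive links with all $M(e_i,e_{i+1})>0$. It is a *prefix* if $M(\bot,e_1)>0$, and a *path* if also $M(e_\ell,\bot)>0$. Loops are allowed, and all loads are counted with multiplicity. An algorithm $\mathcal A$ that assigns non-negative rates to paths is *myopic* if it meets the two requirements of [11]:

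> **C1 No-over-allocation.** The paths using a matrix entry receive at most that entry in total.
>
> **C2 Locality.** $\mathcal A(\pi)$ depends only on the matrices along $\pi$ and on which of their entries $\pi$ uses.

With $e_0=e_{\ell+1}=\bot$ and $M_i=M(e_i,e_{i+1})$, GMA is the myopic algorithm

$$\mathcal G(\pi)=\min_{0\le x\le \ell}\ \prod_{i<x}\frac{M_i}{\mathit{CON}_{e_{i+1}}}\cdot M_x\cdot\prod_{i>x}\frac{M_i}{\mathit{DIV}_{e_i}}.\tag{1}$$

**Host–router graphs.** A *source* is a node whose only link is outgoing, and a *sink* is a node whose only link is incoming. The *size* of either is its single matrix entry. A *router* has no local traffic. A *host–router graph* contains only these three kinds of nodes. Any allocation graph can be put in this form, without changing (1), by replacing each local interface with an attached source and sink of matching sizes.

A graph is *balanced* if $\mathit{CON}_e=\mathit{DIV}_e>0$ on every link. We call this value the *size* $c_e$. On a balanced graph, all terms of the minimum in (1) are equal.

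**FIFO executions.** Finitely many paths carry flows of packets or fluid. The flow on $\pi$ starts no earlier than time $0$ and injects at most $\sigma_\pi+r_\pi(t-s)$ data in any interval $[s,t]$. It is otherwise arbitrary and may pause. Data leaving link $e$ at time $t$ reach the next queue at time $t+p_e$, where $p_e\ge0$ is a constant propagation delay.

Let $\mathrm{Arr}_e[s,t]$ be the amount of data arriving at $e$ during $[s,t]$. In an *execution*, every link has a latency $\xi_e\ge0$ and a non-decreasing function $\tau_e(t)\le t$ with two properties:

> **F1 Order.** Data that leave $e$ at time $t$ arrived at time $\tau_e(t)$.
>
> **F2 Service.** For every $t$ there is an $s\le\tau_e(t)$ with $t\le s+\mathrm{Arr}_e[s,\tau_e(t)]/C_e+\xi_e$.

These describe the usual FIFO guaranteed-rate server [12]. For a work-conserving FIFO link, let $\tau_e(t)$ be the arrival time of the data in service, or $t$ if there are none. Then F2 holds with $\xi_e=0$ and $s$ the start of the busy period. The *delay* at $e$ is $t-\tau_e(t)$.

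An execution is *ideal* if the data are fluid, $p_e=\xi_e=0$, and each link sends at rate at most $C_e$, with equality while it is backlogged.

We study three properties of a myopic algorithm.

> **P1 Sum-optimality.** On every balanced host–router tree, the sum of all allocations equals the total size of the sources.
>
> **P2 FIFO stability.** Delays are bounded in every execution with $r_\pi\le\mathcal A(\pi)$.
>
> **P3 Upgrade monotonicity.** Multiplying one node's matrix by a factor above $1$, with capacities raised as needed, decreases no allocation.

By C1, not even a centralized algorithm can exceed the sum in P1. Property P3 differs from the monotonicity in [11], which raises a single entry.

## 3 Introducing the characterization

We reach the results in three steps. The explanations in this section are informal, and the proofs follow in §4 and §5.

### 3.1 Step 1: product form averages delays

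Call the queueing delay that data have accumulated their *age*. A fully loaded link cannot make up for idle time. If the mean age of its input falls, the link builds a queue that keeps the mean age of its output at the earlier level. Up to the effect of bursts, it does not push this mean any higher.

On a balanced graph, GMA makes the past and the future of a link's traffic independent. Every next link therefore inherits the same mean age, and ages are only ever averaged.

To state the resulting bound, set $q(e)=M(\bot,e)/\mathit{CON}_e$ and $Q(e,f)=M(f,e)/\mathit{CON}_e$, both zero if $\mathit{CON}_e=0$. These numbers define a backward random walk on links that stops at $e$ with probability $q(e)$. For a prefix $w=(e_1,\dots,e_k)$ and a link $e$, let

$$\omega(w)=q(e_1)\prod_{i<k}Q(e_{i+1},e_i),\qquad h_e=1+\sum_{w\to e}\omega(w)\,(|w|-1),$$

where $w\to e$ ranges over the prefixes ending with $e$. Let $\sigma_e$ be the sum of $\sigma_\pi$ over the flows through $e$. Finally, let $b=\max_e(\sigma_e/C_e+\xi_e)$, the standard delay bound for links fed directly by their sources.

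**Theorem 1.** *On every allocation graph, $h_e$ is finite, and in every execution with $r_\pi\le\mathcal G(\pi)$ the delay at link $e$ is at most $b\,h_e$. Moreover, the delay at each link is at most*

- *(a) $bH$, if no route of the graph has more than $H$ links;*
- *(b) $b/a$, if $a>0$ and $M(\bot,e)\ge a\cdot\mathit{CON}_e$ for all $e$;*
- *(c) $b\,(1+H/\ln(1/\rho))$, if all flows have at most $H$ links and $r_\pi\le\rho\,\mathcal G(\pi)$ for some $0<\rho<1$.*

Appendix A shows that (a) is tight up to a constant factor.

### 3.2 Step 2: any other form amplifies delays

*Example.* Two unit links merge into a link $E$ of size $2$, which splits into two unit links. Suppose an algorithm connects each input entirely to its own output, and both inputs have age $1$. Now let the age of the first input fall to $0$. Link $E$ builds a delay of $\frac12$, and the second output reaches age $\frac32$.

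Any deviation from GMA yields some gain of this kind. The difficulty is to turn it into a feedback loop without knowing how the algorithm treats any other path.

**Theorem 2.** *Let $\mathcal A$ be a myopic algorithm that satisfies P1 and differs from $\mathcal G$ on some path of a balanced host–router graph. Then there are a balanced host–router graph, a finite set $\Pi$ of simple paths, a number $\rho<1$, and an ideal execution with rates $r_\pi=\rho\mathcal A(\pi)$ on $\Pi$ in which delays are unbounded. Only one flow needs $\sigma_\pi>0$, and this value can be arbitrarily small.*

### 3.3 Step 3: from balanced graphs to the GMA formula

Any path can be balanced by scaling down its matrices. The minimum in (1) is the value of the largest such scaling, so P3 carries uniqueness over to unbalanced graphs.

**Theorem 3.** *GMA satisfies P1–P3. Every myopic algorithm that satisfies P1 and P2 equals GMA on all balanced host–router graphs. If it also satisfies P3, it equals GMA on all host–router graphs.*

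None of the three properties can be dropped from the last statement (Appendix B). Uniqueness also degrades continuously when P1 is relaxed.

**Corollary 4.** *For every path $\pi$ of a balanced host–router graph and every $\delta>0$, there is an $\varepsilon>0$ with the following property. If a myopic algorithm $\mathcal A$ satisfies P2 and attains at least a fraction $1-\varepsilon$ of the sum in P1 on every balanced host–router tree, then $|\mathcal A(\pi)-\mathcal G(\pi)|\le\delta$.*

## 4 Proof of GMA's stability (Theorem 1)

Let $w=(e_1,\dots,e_k)$ be a prefix. Choosing $x=k-1$ in (1) shows that a path starting with $w$ receives at most $\mathit{CON}_{e_k}\,\omega(w)\prod_{i\ge k}M_i/\mathit{DIV}_{e_i}$. These products are probabilities of distinct outcomes of a forward random walk, so they sum to at most $1$. Hence

$$\sum_{\pi\text{ starts with }w}r_\pi\le C_{e_k}\,\omega(w).\tag{2}$$

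The proof of the bound $bh_e$ uses only (2) and $q(e)+\sum_fQ(e,f)\le1$.

Let $z_e=\sum_{w\to e}\omega(w)\le1$ and $W_e=\sum_{w\to e}\omega(w)|w|$. The backward walk can stop from every link with $z_e>0$, so the restriction of $Q$ to these links has spectral radius below $1$. Thus $W$ and $h$ are finite, and

$$W=z+QW,\qquad h=1+QW.$$

**Ages.** For a prefix $w\to e$, we define the age $\lambda^-_w(t)$ on arrival at $e$ and the age $\lambda_w(t)$ on departure. If $w=(e)$, then $\lambda_w^-=0$. If $w$ extends the prefix $w'\to f$ by $e$, then $\lambda^-_w(t)=\lambda_{w'}(t-p_f)$. In both cases,

$$\lambda_w(t)=t-\tau_e(t)+\lambda_w^-(\tau_e(t)).$$

These non-negative functions are defined whether or not any data follow $w$. Put $X_e=\sum_{w\to e}\omega(w)\lambda_w$ and $Y_e=\sum_{w\to e}\omega(w)\lambda^-_w$. Then

$$Y_e(t)=\sum_fQ(e,f)X_f(t-p_f),\qquad X_e(t)=z_e\,(t-\tau_e(t))+Y_e(\tau_e(t)).\tag{3}$$

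**One link.** By F1, data that arrive at $e$ along $w$ at time $t$ were injected at time $t-\lambda^-_w(t)$ minus a constant. This time is non-decreasing in $t$, since it is a composition of shifts and functions $\tau_f$. The data arriving along $w$ during $[s,u]$ were therefore injected in an interval of length $u-s+\lambda^-_w(s)-\lambda^-_w(u)\ge0$. Summing over $w$ and using (2) gives

$$\mathrm{Arr}_e[s,u]\le\sigma_e+C_e\bigl(u-s+Y_e(s)-Y_e(u)\bigr).$$

Taking $u=\tau_e(t)$ and $s$ as in F2, we obtain

$$t-\tau_e(t)+Y_e(\tau_e(t))\le b+Y_e(s).\tag{4}$$

**All links.** Fix a time horizon, and let $X^*_e$ and $Y^*_e$ be the suprema up to that horizon. Only finitely much data have been injected by then, so F2 bounds all delays. Since $W$ is finite, so are the suprema. By (3) and (4),

$$X_e(t)\le z_e(b+Y^*_e)+(1-z_e)Y_e^*,\qquad Y^*\le QX^*.$$

It follows that $X^*-bW\le Q(X^*-bW)$. Both $X^*$ and $W$ vanish where $z$ does, and the powers of $Q$ restricted to the other links tend to zero. Iterating yields $X^*\le bW$. Now (4) gives

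$$t-\tau_e(t)\le b+b\,(QW)_e=b\,h_e,$$

independently of the horizon.

In case (a), $|w|\le H$. In case (b), the length of the backward walk is dominated by a geometric variable of mean $1/a$. In case (c), replace $Q$ by $\rho^{1/H}Q$. Inequality (2) still holds, and the new $h_e$ is at most $1+\max_n n\rho^{n/H}\le1+H/\ln(1/\rho)$. ∎

## 5 Proofs of GMA's uniqueness

In §5.1–§5.5 we fix an algorithm $\mathcal A$ as in Theorem 2 and prove that theorem.

### 5.1 Sum-optimal allocations are consistent

Let $p$ be a route of a balanced host–router graph. Build a balanced tree $T(p)$ as follows. Take a separate copy of each router between consecutive links of $p$, and join the copies along $p$. Attach a source or sink of matching size to every remaining interface with a nonzero row or column. If $p$ is a single link, $T(p)$ is a source joined to a sink.

The route $p$ becomes a path of $T(p)$, and we write $\mu(p)$ for its allocation under $\mathcal A$. By C2, $\mu(p)$ depends only on the routers inside $p$ and the entries that $p$ uses. Also, $\mu(\pi)=\mathcal A(\pi)$ for every path $\pi$. We extend $\mathcal G$ to routes in the same way.

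**Lemma 5.** *If $p$ does not end at a sink, then $\mu(p)$ is the sum of $\mu$ over the extensions of $p$ by one link at the end. The symmetric statement holds at the beginning. Moreover, $\mu(e)=c_e$ and $\mu(f,e)=M(f,e)$.*

*Proof.* In a balanced tree, sources and sinks have the same total size. By P1 and C1, each of them is fully used. In particular, $\mu(e)=c_e$.

Form a tree $T'$ from $T(p)$ by replacing the sink at the end of $p$ with the next router, closing its other interfaces with sources and sinks. The source at the start of $p$ is fully used in both trees. Its paths other than $p$ appear unchanged in $T'$ and keep their allocations by C2. Its remaining paths in $T'$ are the extensions of $p$, which thus receive $\mu(p)$ in total. The backward statement follows in the same way from the sink at the end of $p$.

Finally, $\mu(f,e)\le M(f,e)$ by C1, and both sides sum over $e$ to $c_f$. ∎

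Choose a shortest route $w$, over all balanced host–router graphs, with $\mu(w)\ne\mathcal G(w)$. It has at least three links. By minimality and Lemma 5, $\mu$ and $\mathcal G$ have the same sum over the possible choices of its last link. We may therefore assume that $\mu(w)<\mathcal G(w)$.

In $T(w)$, write $w=(U,E,\dots,V)$, and let $u=(U,E)$, $v=(E,\dots,V)$, and $\alpha=\mu(u)/c_E$. By minimality, $\mathcal G(w)=\alpha\mu(v)$. Hence

$$d:=\alpha\mu(v)-\mu(w)>0.\tag{5}$$

The routers of $T(w)$ form our *gadget*. Its *entries* are the links from sources, and its *exits* are the links to sinks. Both sets have the same total size $c$.

If $U$ were the only entry, Lemma 5 would give $\alpha=1$ and $\mu(v)=\mu(w)$. If $V$ were the only exit, it would give $\mu(w)=\mu(u)$ and $\mu(v)=c_E$. Both contradict (5), so $c_U,c_V<c$.

### 5.2 A ring of gadgets

We surround the gadget with routers that have one input or one output. Their matrices are determined by the link sizes.

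A *module* begins with a *trunk* link $I$ of size $c$. The trunk splits into a link $J_1$ of size $c_U$, which feeds the entry $U$, and a link $J_2$, which feeds all other entries. The exit $V$ feeds a link $K_1$, and all other exits merge into a link $K_2$. Finally, $K_1$ and $K_2$ merge into the trunk $I'$ of the next module:

$$I\ \to\ \{J_1,J_2\}\ \to\ \text{gadget, containing }E\ \to\ \{K_1,K_2\}\ \to\ I'.$$

We arrange $N$ modules in a ring, with trunks $I_0,\dots,I_{N-1}$ and indices taken modulo $N$. The links $I,J_1,J_2,E,K_1,K_2$ are *tight*: their capacity equals their size. Every other link, including those added below, has capacity twice its size.

**Taps.** A *tap* consists of a router that splits a link into $k$ equal links, followed by a router that merges $k$ such links. One output of the splitter leads to a sink, and one input of the merger comes from a source. The other $k-1$ outputs and inputs are joined in order.

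We use taps to give each tight link $g$ a *private path*, which has a positive allocation and meets no other tight link. For $g\ne E$, start with the route $(g)$. For $g=E$, start with a route from an entry through $E$ to an exit with $\mu>0$, which exists by Lemma 5.

Insert one tap directly before this route and one directly after it. By Lemma 5, some extension of the route by an input of the first tap's merger and an output of the second tap's splitter has $\mu>0$. Attach the first tap's source and the second tap's sink at these interfaces. We make all these choices identically in all modules.

Each module has one further tap, its *drain*, placed directly after the tap that follows $I$. The position of the drain's sink will be chosen in §5.4. A module thus contains $13$ taps.

**Shared traffic.** A *window* is a module together with the next trunk. For tight links $f,g$ of a window, let $R(f,g)$ be the total $\mu$ of the routes from $f$ to $g$ inside the window. In particular, $R(g,g)=c_g$.

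By Lemma 5, $R(f,g)$ is also the total $\mu$ of the maximal routes of the window that cross $f$ at or before $g$. The maximal routes that meet a source or sink have total $\mu$ at most $26c/k$. Every other maximal route crosses $I$, one of $J_1,J_2$, one of $K_1,K_2$, and $I'$. It crosses $J_1$ exactly when it crosses $U$, and $K_1$ exactly when it crosses $V$.

Consequently $R=R^0+O(c/k)$, for any choice of drains. Here $R^0(g,g)=R^0(I,g)=R^0(g,I')=c_g$, and all other values are zero except for the following:

| $R^0(f,g)$ | $g=E$ | $g=K_1$ | $g=K_2$ |
|---|---|---|---|
| $f=J_1$ | $\mu(u)$ | $\mu(w)$ | $c_U-\mu(w)$ |
| $f=J_2$ | $c_E-\mu(u)$ | $c_V-\mu(w)$ | $c-c_U-c_V+\mu(w)$ |
| $f=E$ | $c_E$ | $\mu(v)$ | $c_E-\mu(v)$ |

### 5.3 A growing sequence of delays

For a vector $D$ of delays on the tight links of a window, let $L_g(D)=\sum_fR^0(f,g)D_f$. Consider five vectors, whose unlisted coordinates are zero:

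$$\begin{aligned}
S^0&:\ D_I=1,\\
S^1&:\ D_{J_1}=D_{J_2}=1,\\
S^2&:\ D_{J_2}=1,\quad D_E=\alpha,\quad D_{K_2}=\frac{c_U-\mu(u)+d}{c-c_V},\\
S^3&:\ D_{K_1}=1+d/c_V,\quad D_{K_2}=1,\\
S^4&:\ D_{I'}=1+d/c.
\end{aligned}$$

All listed coordinates are positive, since $\mu(u)\le c_U$. Substituting (5) gives the following values of the mean age $L_g/c_g$. A star marks a link with positive delay.

| $g$ | $S^0$ | $S^1$ | $S^2$ | $S^3$ | $S^4$ |
|---|---|---|---|---|---|
| $I$ | $1^*$ | $0$ | $0$ | $0$ | $0$ |
| $J_1$ | $1$ | $1^*$ | $0$ | $0$ | $0$ |
| $J_2$ | $1$ | $1^*$ | $1^*$ | $0$ | $0$ |
| $E$ | $1$ | $1$ | $1^*$ | $0$ | $0$ |
| $K_1$ | $1$ | $1$ | $1+d/c_V$ | $(1+d/c_V)^*$ | $0$ |
| $K_2$ | $1$ | $1$ | $1^*$ | $1^*$ | $0$ |
| $I'$ | $1$ | $1$ | $1+d/c$ | $1+d/c$ | $(1+d/c)^*$ |

The mean age rises only at empty links. Precisely, if $g$ has positive delay in $S^i$ or $S^{i+1}$, then $L_g(S^{i+1})\le L_g(S^i)$ and $L_g(S^i)\ge c_g$.

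Choose $0<\theta<1$ with $\gamma:=\theta^8(1+d/c)>1$. For $n=4j+i$ with $0\le i\le3$, let $s_n=\gamma^j$, and let $D^n=s_n\theta^{2i}S^i$, placed in module $j$. Then $D^{n+1}=s_n\theta^{2i+2}S^{i+1}$ in the same window, also when $i=3$.

Let $3\delta=\theta^7(1-\theta)\min_gc_g$, where $g$ ranges over the tight links. The table shows that

$$L_g(D^{n+1}-\theta D^n)\le-3\delta s_n\qquad\text{whenever }D^n_g+D_g^{n+1}>0.$$

Fix $k$ so large that this holds with $R$ in place of $R^0$ and $2\delta$ in place of $3\delta$. Let $\kappa>0$ be half the smallest allocation of a private path. None of these constants depends on $N$ or on the drains.

### 5.4 Finitely many simple paths suffice

The algorithm might keep much of the traffic circulating around the ring. We can prevent this because it divides traffic among the outputs of a drain without knowing which of them leads to the sink.

**Lemma 6.** *For every $\varepsilon>0$ there are a ring size $N$, a choice of drains, a finite set $\Pi$ of simple paths containing the private paths, and $\rho\in[\frac12,1)$ with the following property. Put $r_\pi=\rho\mathcal A(\pi)$, and let $r(f,g)$ be the total rate of the paths in $\Pi$ that cross $f$ at or before $g$. Then $|r(f,g)-R(f,g)|\le\varepsilon$ for all tight links $f,g$ of a common window.*

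*Proof.* Let $N=3m$. Place the sink of each drain at an independent, uniformly random output of its splitter. For $i\le m$, let $\nu_j^i$ be the total $\mu$ of the routes from $I_j$ to $I_{j+i}$ that traverse exactly $i$ modules.

Extend these routes to the $k$ outputs of the next drain's splitter. By Lemma 5, the extensions have total $\mu$ at most $\nu_j^i$. Their values do not depend on the position of that drain's sink. Thus, for $i<m$ and given the earlier drains, the expectation of $\nu_j^{i+1}$ is at most $(1-1/k)\nu_j^i$. Summing over $j$, we find a choice of drains for which every $\nu^m_j$ is at most

$$\nu:=3mc\,(1-1/k)^m.$$

Let $\Pi$ consist of the paths with at most $2m$ trunk crossings. A path that repeats a node or re-enters a window has at least $3m$ crossings. So $\Pi$ is finite, its paths are simple, and none of them re-enters a window.

Take the routes from $f$ to $g$ in window $j$. Extend them in all ways backward until a source or $I_{j-m}$ is reached, and forward until a sink or $I_{j+1+m}$ is reached. By Lemma 5, the extensions have total $\mu$ equal to $R(f,g)$. Those that reach one of these two trunks contribute at most $\nu^m_{j-m}+\nu^m_{j+1}$, and the others belong to $\Pi$. Lemma 5 also shows that the paths of $\Pi$ containing a given route $p$ have total allocation at most $\mu(p)$. Therefore

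$$\rho\,(R(f,g)-2\nu)\le r(f,g)\le R(f,g).$$

It remains to take $m$ large and $\rho$ close to $1$. ∎

For all sufficiently small $\varepsilon$, we thus have $r(g,g)\ge c_g/2$ and

$$\sum_fr(f,g)\,(D^{n+1}_f-\theta D^n_f)\le-\delta s_n\qquad\text{whenever }D^n_g+D_g^{n+1}>0.\tag{6}$$

### 5.5 Proof of instability (Theorem 2)

We prescribe the delays first and then find injections that produce them. We choose a small $\eta$, then a large $T$, and finally a small $\varepsilon$ for Lemma 6. Constants in $O(\cdot)$ may depend on $\eta$, but not on $T$, $\varepsilon$, $N$, or $n$.

**The delays.** Define a continuous, piecewise linear vector $D(t)$. It is zero for $t\le0$ and equals $tD^0$ on $[0,1]$. Afterwards, for $n=0,1,2,\dots$, it goes through two linear phases:

- a *shrink phase* of length $\eta Ts_n$, from $D^n$ to $\theta D^n$;
- a *move phase* of length $Ts_n$, from $\theta D^n$ to $D^{n+1}$.

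Links that are not tight always have delay zero. Set $\tau_g(t)=t-D_g(t)$. Slopes in move phases are at most $B/T$ in absolute value, for a constant $B$ independent of $\eta$. All slopes after time $1$ are $O(1/T)$, so $\tau_g$ is strictly increasing there when $T$ is large.

**The non-private flows.** Every non-private path in $\Pi$ injects at the constant rate $r_\pi$ from time $0$. We let its cumulative departures from a link $g$ at time $t$ equal its cumulative arrivals at $g$ at time $\tau_g(t)$. Except at breakpoints, it then leaves $g$ at rate

$$r_\pi\prod_{f}\bigl(1-D_f'(t_f)\bigr).\tag{7}$$

Here $f$ ranges over the links of $\pi$ up to and including $g$, and $t_f$ is the time at which the data leaving $g$ at time $t$ left $f$.

During any two consecutive phases, only the seven tight links of one window have nonzero delays, and these delays are $O(s_n)$. Since $\pi$ is simple, tracing it backward within these phases takes us back by only $O(s_n)$. For large $T$, this is less than the length of the preceding phase. Thus every $t_f$ lies in the current or the preceding phase. The first shrink phase needs no such argument, because only $I_0$ has a delay there and $t_{I_0}=t$.

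It follows that, for $t>1$, at most seven factors in (7) differ from $1$, each by $O(1/T)$.

**Backlogged links have enough traffic.** Let $t>1$ and $D_g(t)>0$. We claim that

$$Z:=\sum_{\pi\in\Pi,\ \pi\ni g}r_\pi\sum_fD'_f(t_f)\le-\delta/T,\tag{8}$$

where the outer sum includes the private path of $g$.

*Case 1: $t$ lies in move phase $n$.* We require $\eta\le1-\theta$. The slope of $D_f$ in the preceding shrink phase is then at most $-D^n_f/(Ts_n)$. In both phases, therefore,

$$D_f'(t_f)\le\frac{D_f^{n+1}-\theta D_f^n}{Ts_n},$$

and (8) follows from (6).

*Case 2: $t$ lies in shrink phase $n$.* Then $D^n_g>0$, and the terms with $f=g$ contribute at most $-c_g(1-\theta)D^n_g/(2\eta Ts_n)$. The other terms contribute at most $6cB/T$. The positive coordinates of $D^n/s_n$ take finitely many values, so (8) holds once $\eta$ is small enough, independently of $T$ and $\varepsilon$.

For a tight link $g$, let $P_g(t)$ be the total output rate of its non-private flows, and let $\kappa_g\ge\kappa$ be the rate $r_\pi$ of its private path. Expanding (7) and using (8), we get

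$$P_g(t)+\kappa_g\tau_g'(t)\ \ge\ r(g,g)-Z-O(T^{-2})\ \ge\ c_g-\varepsilon+\delta/T-O(T^{-2})\ \ge\ c_g\tag{9}$$

whenever $t>1$ and $D_g(t)>0$, provided that $T$ is large and $\varepsilon\le\delta/(2T)$. On the other hand, C1 gives, for all $t>1$ and large $T$,

$$P_g(t)\le(c_g-\kappa)\bigl(1+O(1/T)\bigr)\le c_g.\tag{10}$$

**The private flows.** For each $t>1$ with $D_g(t)>0$, the private flow of $g$ injects at time $\tau_g(t)$ at rate

$$\frac{c_g-P_g(t)}{\tau'_g(t)}.$$

By (9) and (10), this rate lies in $[0,\kappa_g]$. In addition, the private flow of $I_0$ injects a burst of size $c$ at time $0$, which occupies $I_0$ during $[0,1]$. Private flows inject nothing else.

**Verification.** During $[0,1]$, link $I_0$ sends only the burst. The burst then enters a splitter output of size $c/k$ that leads directly to a sink. We raise the capacity of this one link to $c$, which changes no matrix and hence no allocation. Every other link receives at most its size during this interval.

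After time $1$, a tight link sends at rate exactly $c_g$ whenever $D_g(t)>0$. Whenever $D_g(t)=0$, it is empty and, by (10), sends at rate at most $c_g$. Every other link carries at most $1+O(1/T)$ times its size and needs no queue. All links serve data in order of arrival.

We have thus constructed an ideal execution in which every flow obeys its rate. The delays at the trunks reach $\gamma^j$ for every $j$, so they are unbounded. Scaling all times and data volumes by a common factor preserves all rates and makes the initial burst arbitrarily small. ∎

### 5.6 Proof of the characterization (Theorem 3 and Corollary 4)

*Proof of Theorem 3.* On a balanced tree, the term $x=0$ of (1) distributes each source's size according to a forward random walk, so GMA satisfies P1. Theorem 1 gives P2. Scaling a matrix leaves all ratios in (1) unchanged, which gives P3. The statement on balanced graphs follows from Theorem 2.

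Now let $\mathcal A$ satisfy P1–P3, and let $\pi=(e_1,\dots,e_\ell)$ be a path of a host–router graph. By C2, we may give it separate copies of its nodes, numbered $0,\dots,\ell$. Choose positive factors $\beta_i$ with

$$\beta_{i-1}\mathit{CON}_{e_i}=\beta_i\mathit{DIV}_{e_i},\qquad\max_i\beta_i=1,$$

and let $\beta_x=1$. Scale the matrix of node $i$ by $\beta_i$, and attach sources and sinks to obtain a balanced tree.

On this tree $\mathcal A=\mathcal G$, and every matrix entry is fully used. Let $y$ be the allocation of the scaled path. Scaling multiplied the $i$-th term of (1) by $\beta_i$. The original terms are therefore $y/\beta_i$, and $\mathcal G(\pi)=y$.

Restore the original on-path matrices one at a time. By P3, no allocation decreases. The entry used by $\pi$ at node $x$ is unchanged and was already fully used, so by C1 no allocation through it increases. Hence $\mathcal A(\pi)=y=\mathcal G(\pi)$. ∎

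*Proof of Corollary 4.* Suppose that counterexamples $\mathcal A_n$ exist for $\varepsilon=1/n$. Each allocation is bounded by the entries on its path, so the $\mathcal A_n$ have a pointwise limit $\mathcal A$ along a non-principal ultrafilter. This limit is myopic, satisfies P1, and differs from $\mathcal G$ on $\pi$.

Theorem 2 gives an execution with unbounded delays and rates $\rho\mathcal A$ on finitely many paths, where $\rho<1$. Some $\mathcal A_n$ is at least $\rho\mathcal A$ on all these paths, which contradicts P2. ∎

## 6 Related work

**Delay bounds in FIFO networks.** Per-flow scheduling provides delay guarantees in general topologies [13], but needs the state that unconditional allocation tries to avoid. For aggregate scheduling, known guarantees restrict the utilization [8], the topology [3, 15], or the source rates in terms of interference between routes [9, 14]. Linear programs give bounds for individual networks [4, 5]. Our proof in §4 borrows the backward tracing of time instants used in [5] and the finite-horizon argument of Cruz [10].

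The closest positive results we know are those of Chang [7] and Bramson [6]. Chang treats single-class networks with cycles under bounds on the routing process at each node. Here only the sources are constrained. Bramson proves convergence for FIFO fluid networks of Kelly type with constant injection rates. Here sources may pause, and the construction in §5 uses this freedom.

**Instability of FIFO.** Andrews showed that pausing sources can destabilize FIFO on fixed paths [1], and later that this can happen at arbitrarily low load [2]. These are the closest precedents for Theorem 2, and passing a growing backlog around a cycle of gadgets is a standard idea in this literature. Those constructions choose the flows and their rates. In ours, an arbitrary sum-optimal myopic algorithm dictates the rates, and we know only one path on which it differs from GMA.

**Myopic allocation.** The model, formula (1), its Pareto optimality, and the idea of scaling down on-path matrices are due to Giuliari et al. [11]. We are not aware of an earlier queueing analysis or characterization of GMA.

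## 7 Discussion and Conclusion

We asked which myopic allocations guarantee delivery through FIFO nodes. GMA does so on every allocation graph. Among sum-optimal algorithms, every other stable one agrees with it on balanced host–router graphs, and upgrade monotonicity removes the balance condition.

**Relevance to networking.** With compliant sources, GMA needs only one FIFO queue per link, without reshaping or per-flow scheduling. The rates of GMA depend only on on-path nodes, whereas the delay bound $bh_e$ also depends on upstream nodes off the path. Cases (b) and (c) of Theorem 1 remove this dependence on topology once the network agrees on a bound for $b$, together with either a minimum local share or a hop limit and some headroom.

**Future work.** Theorem 2 is proved for fluid traffic at a load that depends on the algorithm and may be close to $1$. It would be useful to know how far an algorithm can depart from GMA at a given lower load. Our uniqueness results do not cover algorithms that treat a local interface differently from an attached host, on graphs where that distinction arises. It also remains open whether Pareto optimality can replace sum-optimality in Theorem 3.

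## A Tightness of the delay bound

**Lemma 7.** *For every $H\ge2$ and $b>0$, some ideal execution covered by Theorem 1(a) has delay at least $b(H-1)/4$ at one link.*

*Proof.* Place $H+1$ nodes on a line, and join consecutive nodes by two links of capacity $1$, labeled $0$ and $1$. Inner nodes have all four transit entries equal to $\frac12$ and no local traffic. The end nodes have local entries $1$. Each path $x\in\{0,1\}^H$ receives $r=2^{1-H}$. Give it the burst allowance $br$, so that $\sigma_e=b$, and let $a=b/2$.

Flows send at rate $r$ except in well-separated stages $i=1,\dots,H-1$. Flow $x$ starts stage $i$ at time $T_i-a(x_1+\dots+x_{i-1})$. If $x_i=0$, it sends at rate $2r$ for time $a$ and then pauses for time $a$. If $x_i=1$, it does the reverse. Its cumulative injection stays within $ar$ of $rt$, so it is compliant.

Inductively, before stage $i$, link $1$ of each earlier layer has delay $a$, and all other links are empty. The total rate for each value of $(x_1,\dots,x_{i-1})$ is constant during the stage, so the earlier layers keep their delays. All changes therefore reach layer $i$ simultaneously. There, link $0$ ends the stage empty, and link $1$ ends it with a lasting backlog $a$. Each later link receives half the output of the preceding layer and stays empty.

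After the last stage, the total backlog is $a(H-1)$, and half of it has $x_H=0$. Now stop the flows with $x_H=1$. The remaining flows inject at total rate $1$ and leave at rate at most $1$, so their total backlog cannot fall. The first $H-1$ layers have load $\frac12$ and eventually empty. Link $0$ of the last layer then holds at least $a(H-1)/2$. ∎

## B Independence of the three properties

**Without P1.** The algorithm $\mathcal G/2$ satisfies P2 and P3.

**Without P3.** The algorithm $M_0\prod_{i\ge1}M_i/\max\{\mathit{CON}_{e_i},\mathit{DIV}_{e_i}\}$ from [11] is at most $\mathcal G$ and equals it on balanced graphs, so it satisfies P1 and P2. On a line of three nodes with entries $1,2,1$, it gives $\frac12$, while GMA gives $1$.

**Without P2.** We adapt the northwest-corner rule for transportation problems. Identify every link, and each direction of every local interface, with $[0,1)$. At each node, cut every input into consecutive intervals proportional to its row, and every output into consecutive intervals proportional to its column. Map the two intervals belonging to each entry onto each other by an increasing affine map. Every point then has a unique past and future.

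Let $\varphi_x(\pi)$ be the fraction of the interval of the $x$-th entry of $\pi$ whose points follow $\pi$ in both directions, and set

$$\mathcal A(\pi)=\min_xM_x\,\varphi_x(\pi).$$

This rule satisfies C2. The fractions at each entry sum to at most $1$, which gives C1. They are unchanged by scaling a matrix, which gives P3. On a balanced graph all terms of the minimum agree, and on a tree every point reaches a sink, which gives P1. On the example of §3.2, the rule allocates $1,0,0,1$, while GMA allocates $\frac12$ to each path.
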